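# Stochastic Differential Teams without Recall: When Noiseless Local Feedback Attains the Centralized Linear-Quadratic Cost in the Small-Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon teams in which each control station acts only on the time and on the present value of its own noiseless linear observation. The system is linear and controllable, of dimension at least two, with a nondegenerate Gaussian initial state and nondegenerate noise of amplitude $\varepsilon$. We give three algebraic conditions that are necessary and sufficient for the team to attain the centralized full-information cost as $\varepsilon\to0$, for every quadratic pay-off. When they hold, the loss is $O(\varepsilon^\alpha)$ for some $\alpha>0$. They hold generically once two scalar quantities are observed in total, whatever the dimension of the state.

We also bound the loss from below. If a station observes $p$ coordinates and its centralized optimal action depends on $k\ge1$ further ones, the loss is at least of order $\varepsilon^{4p/(2p+k)}$, and the loss of affine strategies does not tend to zero. For a two-station family with $k=p$ we attain the exponent $4/3$, up to logarithmic factors.

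## I. Introduction

In classical linear-quadratic control, a decision maker who sees the whole state needs no memory. One who sees part of the state compensates by remembering past observations. In a decentralized system the stations can also signal to one another through the dynamics, and decoding such signals normally takes memory as well.

Charalambous [1], [2] used Girsanov's theorem to derive a minimum principle for stochastic differential teams with noiseless feedback information. One of the information structures in [1] allows neither memory nor information sharing. We study that structure, with the following features.

1. Each of $N$ control stations observes a linear function of the state, without noise.
2. There are no communication links between the stations.
3. A station knows the time and its present observation. It cannot store an observation or an action, even briefly.
4. The stations minimize a common pay-off.

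The system, the strategies and the pay-off are

$$dx(t)=\Big(Ax(t)+\sum_{i=1}^NB_iu^i_t\Big)dt+\varepsilon G\,dW(t),\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$

$$z^i(t)=C_ix(t),\qquad u^i_t=\gamma^i(t,z^i(t)),\tag{2}$$

$$J(\gamma)=\mathbb E\Big\{\int_0^T(x^*Qx+2u^*Sx+u^*Ru)\,dt+x(T)^*Q_Tx(T)\Big\}.\tag{3}$$

Let $J^c$ be the optimal cost of one decision maker who observes the whole state, and call $\Delta(\varepsilon)=\inf_\gamma J(\gamma)-J^c$ the *loss*. A minimum principle does not tell us how large the loss is. Since $x_0$ is random, the stations lack information even when $\varepsilon=0$, and one might expect the loss to persist as $\varepsilon\to0$.

We show that it usually does not, and we identify all the exceptions. Write $B=[B_1,\dots,B_N]$, and let $C$ be the matrix obtained by stacking the $C_i$. Consider the following conditions.

**(C1)** *Connection.* The pair $(C,A)$ is observable, and the directed graph with an edge $j\to i$ whenever $C_ie^{At}B_j\not\equiv0$ is strongly connected.

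**(C2)** *Compression.* $C_iB_i\ne0$ for at least one station $i$.

**(C3)** *Crossing.* Whenever $\operatorname{rank}C_i=1$ and $C_iB_i\neq0$, there is a station $j$ with $C_iB_j\ne0$ and $\ker C_j\neq\ker C_i$.

Suppose that $n\ge2$, the system is controllable, all $B_i$ and $C_i$ are nonzero, and the noise and the Gaussian initial state are nondegenerate. We prove that the loss vanishes for every quadratic pay-off if and only if (C1)–(C3) hold, and that it then vanishes at a polynomial rate. Only one station needs to act directly on its own observation, and no station needs to be able to observe or control the system alone.

The strategies use the state itself as memory. In a short initial phase, and at small cost, the team moves the entire state close to a finite set. It does so by running a linear feedback that would nearly erase the state, with the large-gain readings reduced modulo fine lattices. The finitely many trajectories that start from this set are then put in general position, so that each station can read its action from its present observation.

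Signaling at vanishing cost by stations *with* memory goes back to Bismut [5] and Sandell and Athans [6]. The role of (C1), and the use of local gains to relay information, come from Kobayashi, Hanafusa and Yoshikawa [7], Corfmat and Morse [8], and Anderson and Moore [9]. Lemma 2 below is a quantitative form of that idea. Work on memoryless output feedback has mostly concerned linear gains, for optimization [4] or stabilization [10], [12]. The nullification theorem of Artstein and Weiss [11] is the closest precursor of Lemma 3, but it uses sample-and-hold, which (2) excludes. Exact equality of decentralized and centralized costs is known under special relations between the dynamics and the weights [13], [14]. Existence and discretization for continuous-time teams are studied in [3].

Quantizing the state is the mechanism behind Witsenhausen's counterexample [15], [16]. Lattice strategies and information-theoretic converses for discrete-time problems are developed in [17], [18]; see [19] for recent work on communication through the plant. We also borrow dithered modulo reduction from lattice coding [25], the viewpoint of finite ensembles from [20], and a discretization argument from Tao and Vu [21]. To our knowledge, the criterion (C1)–(C3) and the bounds on the loss are new.

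Section II gives the formulation and the main theorem. Section III proves necessity and sufficiency. Section IV gives the lower bound and a family for which it is sharp. Section V concludes, and the Appendix contains two deferred proofs.

## II. Stochastic Dynamic Team Problems without Recall

We write $M^*$ for the transpose of $M$, $w(t)=\varepsilon GW(t)$, and $\|w\|=\sup_{t\le T}|w(t)|$. The following assumptions hold throughout.

**Assumptions 1.** (Main assumptions)

**(A1)** $n\geq2$, the pair $(A,B)$ is controllable, and every $B_i$ is nonzero.

**(A2)** Every $C_i$ has full row rank $p_i\ge1$.

**(A3)** $G$ is invertible, and $x_0$ is Gaussian with invertible covariance and independent of $W$.

A *quadratic pay-off* is (3) with $R\succ0$, $Q\succeq S^*R^{-1}S$ and $Q_T\succeq0$.

### A. Admissible Strategies and Girsanov's Theorem

**Definition 1.** (Strategies without recall) A strategy is a tuple of Borel functions $\gamma^i(t,z^i)$, together with a weak solution of (1), (2) such that $\mathbb E\int_0^T|u_t|^2dt<\infty$.

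By Girsanov's theorem, every bounded Borel tuple is a strategy and determines the law of $x$. Those that we construct are bounded.

Let $P(t)\succeq0$ solve the Riccati equation of (3), with $P(T)=Q_T$. Let $L(t)=-R^{-1}(B^*P(t)+S)$ be the centralized gain, with blocks $L_i(t)$, and let $\Psi(t)$ be the transition matrix of $A+BL(t)$ from time $0$. Put $e_t=u_t-L(t)x(t)$. Completion of squares and variation of constants give

$$J(\gamma)-J^c=\mathbb E\int_0^Te_t^*Re_t\,dt,\tag{4}$$

$$\mathbb E\sup_{t\le T}|x(t)-\Psi(t)x_0|^2=O\Big(\varepsilon^2+\mathbb E\int_0^T|e_t|^2dt\Big).\tag{5}$$

We use the following standard consequence of Girsanov's theorem ([22, Proposition 1], applied conditionally). If $\zeta$ is measurable at the initial time and $f$ is progressively measurable, then relative entropy satisfies

$$\mathsf D\Big(\operatorname{Law}\big(\zeta,\,W+\textstyle\int f\,dt\big)\,\Big\|\,\operatorname{Law}(\zeta,W)\Big)\le\tfrac12\,\mathbb E\displaystyle\int|f_t|^2dt.\tag{6}$$

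**Lemma 1.** (Smooth approximation) For fixed $\varepsilon>0$, the law of $x(\cdot)$ under any strategy is a limit in total variation of the laws under smooth, compactly supported strategies.

*Proof.* Choose smooth compactly supported $\gamma^i_m\to\gamma^i$ in $L^2$ of the measure $dt\,\mathbb P(z^i(t)\in dz)$. The process $x$ solves the equation of $\gamma_m$ driven by $W+\int f_m\,dt$, where $f_m=\varepsilon^{-1}G^{-1}B(u-\gamma_m(t,z))$. The solution of that equation is a function of $x_0$ and the driving path. Apply (6) and Pinsker's inequality. ∎

### B. Equivalence of Decentralized and Centralized Costs

**Theorem 1.** (Characterization) Under Assumptions 1, the following are equivalent.

**(1)** Conditions (C1), (C2) and (C3) hold.

**(2)** There is $\alpha>0$ such that, for every quadratic pay-off, $\Delta(\varepsilon)=O(\varepsilon^\alpha)$ as $\varepsilon\to0$.

**(3)** For every quadratic pay-off, $\liminf_{\varepsilon\to0}\Delta(\varepsilon)=0$.

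*Proof.* Theorem 3 below with $\phi(t,x)=L(t)x$, together with (4), shows that the first statement implies the second. The second implies the third. The third implies the first by Theorem 2. ∎

The next corollary is read off from the conditions.

**Corollary 1.** (Special cases) Under Assumptions 1, the statements of Theorem 1 hold as follows.

**(1)** For one station, they hold exactly when $(C,A)$ is observable, $CB\neq0$ and $\operatorname{rank}C\ge2$.

**(2)** Let $x=(x^1,\dots,x^N)$ and $z^i=x^i$, as in [1], and let $B$ be block diagonal. They hold exactly when the graph in (C1) is strongly connected and no $x^i$ is scalar.

**(3)** For generic matrices of given sizes, they hold exactly when $\sum_ip_i\ge2$.

Thus two generic stations with one input and one output each suffice for any $n$. A single station with one output never suffices, however many inputs it has.

**Remark 1.** Dividing $x$ and $u$ by $\varepsilon$ gives a problem with fixed noise and initial state $x_0/\varepsilon$. The limit $\varepsilon\to0$ is therefore also the limit of large initial uncertainty, with the cost normalized by $\varepsilon^2$.

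## III. Conditions for Centralized Performance

### A. Necessary Conditions

**Theorem 2.** (Necessary conditions) If one of (C1)–(C3) fails, there is $Q_T\succ0$ such that the pay-off with $Q=I$, $R=I$, $S=0$ has $\liminf_{\varepsilon\to0}\Delta(\varepsilon)>0$. If (C2) fails, this holds for every $Q_T\succ0$.

*Proof.* For such a pay-off, $L=-B^*P$. Suppose that the lower limit is zero. By (4), (5) and Lemma 1, there are $\varepsilon_m\to0$ and smooth compactly supported strategies whose pathwise flows $X_m$ satisfy

$$\sup_{t\le T}|X_m(t,x_0)-\Psi(t)x_0|\to0\quad\text{in probability}.$$

Let $(x_0,x_0')$ be any coupling of the initial law with itself, independent of $W$. Put $v_m=X_m(\cdot,x_0)-X_m(\cdot,x_0')$, with the same noise in both terms. Along a subsequence, almost surely,

$$v_m\to\Psi(\cdot)(x_0-x_0')\ \text{ uniformly},\qquad \dot v_m=\Big(A+\sum_iB_iF_{i,m}(t)C_i\Big)v_m.\tag{7}$$

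Here the continuous random matrices $F_{i,m}$ come from the mean value theorem. In each case below we specify $Q_T$ and reach a contradiction.

*(C2) fails.* Then $\operatorname{tr}(B_iFC_i)=0$ for every $F$ and $i$, so the diffeomorphism $X_m(T,\cdot)$ has Jacobian $e^{T\operatorname{tr}A}$. If $\pi_0$ is the initial density, the density of $X_m(T,x_0)$ is at most $e^{-T\operatorname{tr}A}\max\pi_0$. This bound passes to the limit law, which is that of $\Psi(T)x_0$. It is violated there, because

$$\det\Psi(T)=\exp\Big(T\operatorname{tr}A-\int_0^T\operatorname{tr}(B^*PB)\,dt\Big)<e^{T\operatorname{tr}A}.$$

*(C1) fails.* There is a subspace $V$ with $0\ne V\ne\mathbb R^n$ such that

$$AV\subset V,\qquad\text{and for each }i,\quad C_iV=0\ \text{ or }\ \operatorname{Im}B_i\subset V.\tag{8}$$

If observability fails, take the unobservable subspace. Otherwise take the reachable subspace of a nonempty proper set of stations with no outgoing edge.

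By controllability, there is a row $\ell$ with $\ell V=0$ and $\ell B\ne0$. Choose $0\neq v\in V$ and $Q_T\succ0$ with $\ell BB^*Q_Tv\ne0$. Let $x_0,x_0'$ be conditionally independent with a common class modulo $V$. Their difference has full support in $V$. By (8), $v_m(t)\in V$, so (7) gives $\Psi(t)V=V$ for all $t$. Differentiating at $T$ gives $BB^*Q_TV\subset V$, a contradiction.

*(C3) fails.* There is a row $c$ with $cB\ne0$ such that $\ker C_j=\ker c$ whenever $cB_j\ne0$. If $cA$ is a multiple of $c$, then $V=\ker c$ satisfies (8), and the preceding argument applies.

Otherwise choose $v$ with $cv=0$ and $cAv>0$. The vector $g=BB^*c^*$ has $cg>0$, so it is linearly independent of $v$. Hence there is $Q_T\succ0$ with $g^*Q_Tv>cAv$. The path $y(t)=\Psi(t)\Psi(T)^{-1}v$ then has $cy(T)=0$ and $c\dot y(T)<0$. Perturbing $v$, we find $t_1<T$ and a nonempty open set of vectors $y_0$ for which $y=\Psi(\cdot)y_0$ satisfies

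$$cAy>0\ \text{ on }[t_1,T],\qquad cy(t_1)>0>cy(T).$$

Take $x_0,x_0'$ independent. By (7), some realization of some $v_m$ satisfies the same inequalities. But (7) also gives $\frac d{dt}cv_m=cAv_m+f(t)\,cv_m$ with a continuous scalar $f$. So $cv_m$ stays positive on $[t_1,T]$, a contradiction. ∎

### B. Sufficient Conditions

We show that the team can reproduce the actions of any Lipschitz state feedback.

**Theorem 3.** (Reproduction of state feedback) Suppose Assumptions 1 and (C1)–(C3) hold. There is $\alpha>0$, depending only on $A,B_i,C_i,T$, with the following property. For every $\phi(t,x)$ that is Lipschitz on $[0,T]\times\mathbb R^n$, there are bounded strategies $\gamma_\varepsilon$ with

$$\mathbb E\int_0^T|u_t-\phi(t,x(t))|^2dt=O(\varepsilon^\alpha)\qquad\text{as }\varepsilon\to0.$$

In this subsection $\eta$ and $\rho$ are small parameters. An exponent written $O(1)$ is a positive constant depending only on $A,B_i,C_i,T$. Multiplicative constants, and the meaning of "small", may depend on all the data.

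Rescale the rows of the $C_i$ so that any two are equal or linearly independent, and let $\mathcal C$ be the set of these rows. By (C2), some station $i_0$ has a row $c$ and a vector $b\in\operatorname{Im}B_{i_0}$ with $cb=1$. Some station $j_0$ has a row $c'\neq c$ and a vector $b'\in\operatorname{Im}B_{j_0}$ with $cb'=1$. Indeed, take $j_0=i_0$ if $p_{i_0}\ge2$, and use (C3) otherwise. Put

$$\Pi=I-bc,\qquad\bar c=c'\Pi\ne0.$$

**Lemma 2.** (Probing gains) There are polynomial gains $F_i(t)$ and an integer $D$ with the following property. Let $\Phi(t)$ be the transition matrix, from time $0$, of $A(t)=A+\sum_iB_iF_i(t)C_i$. If $v$ is a unit vector, $\chi\in\mathcal C\cup\{\bar c\}$, and $f(t)$ is $\chi\Phi(t)v$ or $v^*\Phi(t)^{-1}b$, then, uniformly in $v$,

$$\operatorname{Leb}\{t\in[0,1]:|f(t)|\le a\}=O(a^{1/D}).$$

*Proof.* See the Appendix. ∎

We now add short pulses to these gains. Put $\Gamma=\log(1/\eta)$ and $\tau=n(2n+1)\eta$. Let $s$ be a power of $\eta$, to be fixed, and define $\lambda$ by $e^\lambda=s^{-1/10}$.

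The *pulse* $(g,b,c)$ adds $(g/s)\,bc$ to $A(t)$ during a time $s$. It is a linear feedback of station $i_0$. The pulse $(g,b',c')$ of station $j_0$ is defined in the same way. An *erasing pulse* is $(-\Gamma^2,b,c)$. A *word* with parameter $\kappa$ consists of the three consecutive pulses

$$(-\lambda,b,c),\qquad(\kappa e^{-\lambda},b',c'),\qquad(\lambda,b,c).$$

**Lemma 3.** (Linear erasure) There is a fixed power $s$ of $\eta$ with the following property. For small $\eta$, one can place $2n^2$ words and $n$ erasing pulses in $[0,\tau]$, without overlap, so that

$$(1+|\kappa|)s^{1/10}\le\eta^2\quad\text{for every word},\tag{9}$$

and the resulting transition matrix satisfies

$$\|\tilde\Phi(t,t')\|\le\eta^{-O(1)}\quad(t'\le t\le\tau),\qquad\|\tilde\Phi(\tau,0)\|\le\eta^{-O(1)}e^{-\Gamma^2}.\tag{10}$$

*Proof.* *Step 1: words and erasing pulses.* We have $e^{\pm\lambda bc}=\Pi+e^{\pm\lambda}bc$, and therefore

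$$e^{\lambda bc}\,(e^{-\lambda}b'c')\,e^{-\lambda bc}=(b+e^{-\lambda}\Pi b')(\bar c+e^{-\lambda}(c'b)c)=b\bar c+O(e^{-\lambda}).$$

Suppose $|\kappa|e^{-\lambda}\le1$. Then $\exp(\kappa e^{-\lambda}b'c')=I+\kappa e^{-\lambda}(1+O(|\kappa| e^{-\lambda}))b'c'$. Without $A(t)$, all forward transition matrices inside a word are $O(e^\lambda)$. By Duhamel's formula, including $A(t)$ changes them by $O(se^{2\lambda})$. So the transition matrix of a word is

$$I+\kappa\,b\bar c+O\big((1+\kappa^2)s^{1/10}\big).\tag{11}$$

An erasing pulse has transition matrix $E=\Pi+O(s)$, with $\det E=O(e^{-\Gamma^2})$. The matrix $\Pi$ has rank $n-1$ and kernel $\mathbb Rb$. Hence the least singular value of $E$ is $O(e^{-\Gamma^2})$, and

$$E=E'+O(e^{-\Gamma^2}),\qquad E'b_s=0\quad\text{for some }b_s=b+O(s).\tag{12}$$

*Step 2: erasing one vector.* Use the coordinates $\xi=\Phi(t)^{-1}x$, which are constant between pulses. Divide $[0,\tau]$ into $n$ blocks, each made of $2n+1$ slots of length $\eta$. Fix a block and a unit vector $v$. Put an erasing pulse at the start $t_e$ of the last slot, and let $q_0=\Phi(t_e)^{-1}b$.

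The $j$th word will start at a time $t_j$ in the first half of slot $j$. Write $b_j=\Phi(t_j)^{-1}b$ and $c_j=\bar c\Phi(t_j)$. By Lemma 2, the $t_j$ can be chosen successively so that the numbers

$$|\det(b_1,\dots,b_n)|,\quad|\det(b_{n+1},\dots,b_{2n})|,\quad|c_jv|\ \ (j\le n),\quad|c_jq_0|\ \ (j>n)$$

are all at least $\eta^{O(1)}$. For the determinants, apply the lemma to a unit normal of the vectors already chosen in the same group.

For $\bar q,q\in\mathbb R^n$, define scalars $\sigma_j$ and vectors $\xi_j$ by

$$\bar q-v=\sum_{j\le n}\sigma_jb_j,\qquad q-\bar q=\sum_{j>n}\sigma_jb_j,\qquad\xi_j=v+\sum_{l\le j}\sigma_lb_l.$$

With $\kappa_j=\sigma_j/(c_j\xi_{j-1})$, the matrix $I+\kappa_jb_jc_j$ maps $\xi_{j-1}$ to $\xi_j$. The product of these matrices maps $v$ to $q$.

To control the denominators, take $q=q_0$ and $\bar q=(1-a)v+aq_0$ with $a\in[0,1]$. Each denominator is affine in $a$. It equals $c_jv$ at $a=0$ if $j\le n$, and $c_jq_0$ at $a=1$ if $j>n$. So for some $a$, all $2n$ denominators have modulus at least $\eta^{O(1)}$. Fix this $\bar q$. On a closed ball of radius $\eta^{O(1)}$ about $q_0$, the $\kappa_j$ are continuous functions of $q$ bounded by $\eta^{-O(1)}$.

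Let $Y(q)$ be the actual transition matrix, in the coordinates $\xi$, from the start of the block to $t_e$. By (11),

$$|Y(q)v-q|\le\eta^{-O(1)}s^{1/10}.$$

None of the exponents in this step depends on $s$ or $v$. Fix $s$ to be a power of $\eta$ so high that (9) holds and the continuous map

$$q\mapsto q-Y(q)v+\Phi(t_e)^{-1}b_s$$

sends the ball into itself. At a Brouwer fixed point, $Y(q)v=\Phi(t_e)^{-1}b_s$. By (12), the transition matrix of the block is then within $\eta^{-O(1)}e^{-\Gamma^2}$ of a matrix $M$ with $Mv=0$.

*Step 3: erasing all vectors.* In block $r$, choose $v$ in the range of $M_{r-1}\cdots M_1$, or arbitrarily if that range is zero. A nonzero rank drops in each block, so $M_n\cdots M_1=0$. There are boundedly many pulses, each with forward transition matrices $O(e^\lambda)$. Both bounds in (10) follow. ∎

This linear feedback is very expensive. Reducing its pulse readings modulo fine lattices makes it cheap, and turns erasure into quantization.

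**Lemma 4.** (Quantization of the state) Given $\beta\ge2$, there is $\vartheta\in(0,1)$, depending only on $\beta,A,B_i,C_i,T$, with the following property. For small $\varepsilon$ and $\eta=\varepsilon^\vartheta$, there are a bounded strategy on $[0,\tau]$, a number $\rho\le\eta$ with $\rho^\beta\geq\sqrt\varepsilon$, and a set $\mathcal X\subset\mathbb R^n$ such that:

**(1)** $\int_0^\tau|u_t|^2dt\le\eta^{1/2}$ on every path.

**(2)** $\mathcal X$ has at most $1/\rho$ points, of norm at most $3\log(1/\rho)$, at mutual distances greater than $\rho$.

**(3)** With probability $1-O(\eta)$, we have $\operatorname{dist}(x(\tau),\mathcal X)\le2\rho^\beta$ and $\|w\|\le\sqrt\varepsilon$.

*Proof.* *Step 1: the strategy.* Station $i$ applies its probing gain whenever $|z^i|\le\Gamma^2$. In each pulse of Lemma 3, replace the reading $\chi x$, where $\chi$ is $c$ or $c'$, by $\chi x-y$. Here $y$ is the point of a lattice $\omega+\delta\mathbb Z$ nearest to the present value of $\chi x$. The set of readings with a given $y$ is a *cell*.

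We take $\delta=\delta_1=s^{3/5}$ for readings of $cx$, and $\delta=\delta_2=s^{4/5}$ for readings of $c'x$. The first and third pulses of a word share one offset $\omega$. All other offsets are chosen separately, giving $\nu=n(4n+1)$ lattices.

This strategy has the form (2). Its energy is $O(\Gamma^4\tau+\Gamma^4\delta_1^2/s)$ on every path, which proves the first assertion.

Choose the offsets $\omega\in[0,\delta)$ in chronological order. By averaging over $\omega$, we can arrange that

$$|\chi x-y|\le(\tfrac12-\eta)\delta\tag{13}$$

with probability at least $1-2\eta$ at the instant when each lattice is first used. Let $\mathcal E$ be the event that all these inequalities hold, $|x_0|\le\Gamma$ and $\|w\|\le\sqrt\varepsilon$. Then $\mathbb P(\mathcal E)=1-O(\eta)$. Take $\vartheta$ so small that $\sqrt\varepsilon\le s$. On $\mathcal E$, the energy bound gives $|x(t)|\le2\Gamma$ for $t\leq\tau$, so the probing gains are never switched off.

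*Step 2: on $\mathcal E$, no reading changes cell.* Consider a word. Let $d=cx-y$, where $y$ is the lattice point at the start of the word, and let $d_0$ be the initial value of $d$. Each estimate below holds up to the first exit from the cell, and so excludes that exit.

At time $t$ after the start of the first pulse, $d=e^{-\lambda t/s}d_0+O(\Gamma s)$. During the second pulse the whole state moves by $O(|\kappa|e^{-\lambda}\delta_2+\Gamma s)$, which is $o(\eta\delta_2)$ by (9). During the third pulse,

$$|d|\le|d_0|+O(|\kappa|\delta_2+e^\lambda\Gamma s)=|d_0|+o(\eta\delta_1).$$

By (13), no cell is left, and the first and third pulses use the same $y$. An erasing pulse is treated like the first pulse.

*Step 3: the final state.* On $\mathcal E$, the path therefore solves the linear equation of Lemma 3, with the noise and with a forcing term linear in the $\nu$ lattice points $y$. Apply variation of constants pathwise, integrate the noise term by parts, and use (10). We obtain deterministic vectors $a_0,\dots,a_\nu$, and an integer $H\in[\eta^{-1},\eta^{-O(1)}]$, such that on $\mathcal E$

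$$\operatorname{dist}(x(\tau),\mathcal P)\le\eta^{-O(1)}\big(\sqrt\varepsilon+e^{-\Gamma^2}\big),\qquad\mathcal P=\Big\{a_0+\sum_{j=1}^\nu m_ja_j:\ m\in\mathbb Z^\nu,\ |m|_\infty\le H\Big\}.\tag{14}$$

*Step 4: a gap in the distances.* This step follows the idea of [21]. Put $\rho_0=(3\nu H)^{-\nu-1}$ and $\rho_{l+1}=\rho_l^{\beta+1}$. Let $V_l$ be the span of those $m\in\mathbb Z^\nu$ with $|m|_\infty\le2H$ and $|\sum_jm_ja_j|\le\rho_l$. These spaces decrease, so $V_l=V_{l+1}$ for some $l\le\nu$. Put $\rho=\rho_l$.

By Cramer's rule, each generator of $V_l$ is a combination of at most $\nu$ generators of $V_{l+1}$, with coefficients of modulus at most $\nu!(2H)^\nu$. Consequently, two points of $\mathcal P$ at distance at most $\rho$ are at distance at most $\rho_{l+1}/\rho_0\le\rho^\beta$.

Let $\mathcal X$ be a maximal subset of $\mathcal P\cap\{|x|\le3\Gamma\}$ with mutual distances greater than $\rho$. Since $|\mathcal P|\le1/\rho_0$, the second assertion holds. Every point of $\mathcal P\cap\{|x|\le3\Gamma\}$ is within $\rho^\beta$ of $\mathcal X$.

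Finally, $\rho^\beta$ is bounded below by a power of $\eta$ that does not depend on $\vartheta$, while $e^{-\Gamma^2}$ is eventually smaller than every power of $\eta$. For small enough $\vartheta$, both $\sqrt\varepsilon$ and the bound in (14) are at most $\rho^\beta$. This proves the third assertion. ∎

**Lemma 5.** (Control of a finite ensemble) There is $\beta\ge2$, depending only on $A,B_i,C_i,T$, with the following property. Let $\rho$ be small, let $\tau\le\frac12\min(1,T)$, and let $\mathcal X$ satisfy assertion (2) of Lemma 4. Then there is a strategy on $[\tau,T]$, bounded by $O(\log^2(1/\rho))$, such that

$$\int_\tau^T|u_t-\phi(t,x(t))|^2dt\le\rho^{1/2}$$

on every path with $\operatorname{dist}(x(\tau),\mathcal X)\le2\rho^\beta$ and $\|w\|\le\rho^\beta$.

*Proof.* In this proof $\Gamma=\log(1/\rho)$, and $c$ ranges over $\mathcal C$. We construct noiseless reference trajectories $(x_k,u_k)$, one from each point of $\mathcal X$. For a label $\iota=(c,k,l)$ with $k<l$, put $g_\iota=c(x_k-x_l)$. There are $O(\rho^{-2})$ labels.

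*Step 1: separation.* From time $\tau$ apply the probing gains, switched off when $|z^i|>\Gamma^2$. By Lemma 2, there is $t_0\in[\tau,\tau+\rho]$ with $|g_\iota(t_0)|\ge\rho^{O(1)}$ for all $\iota$.

*Step 2: general position.* Let $x_k^\circ$ solve $\dot x=Ax+B\phi(t,x)$ from $x_k(t_0)$. For $t\ge t_0$ put

$$u_k(t)=\phi(t,x_k^\circ(t))+\pi_k(t-t_0).$$

The $\pi_k$ are vector polynomials of a fixed degree, with independent coefficients uniform on $[-\rho,\rho]$. The functions $x_k,u_k,g_\iota,\dot g_\iota$ have bounds and Lipschitz constants $O(\Gamma)$, which is less than $1/\rho$.

To fix the degree, consider the linear map

$$\mathcal L_t:\pi\mapsto\Big(\int_0^te^{A(t-t')}B\pi(t')\,dt',\ \pi(t)\Big).$$

For each $t>0$, controllability and the density of polynomials make it onto when the degree is large. Take a degree that works at $t=T$. The analytic function $\det\mathcal L_t\mathcal L_t^*$ has finitely many zeros in $[0,T]$, and raising the degree removes those in $(0,T]$. The least singular value of $\mathcal L_t$ is then at least a constant times $t^{O(1)}$.

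We claim that, for a fixed power $a\le\rho$ of $\rho$, the polynomials can be chosen so that

$$\text{at each }t\in[t_0,T]\text{ at most one label has }|g_\iota(t)|\le a,\text{ and that label has }|\dot g_\iota(t)|>a.\tag{15}$$

On an initial interval of length $\rho^{O(1)}$, Step 1 gives $|g_\iota|>a$ for all labels, if the power is high enough. Fix a later time. For $\iota\ne\iota'$, the functionals $g_\iota$ and $g_{\iota'}$ of the states are linearly independent. So are the functionals $cx$ and $cAx+cBu$ of $(x,u)$, by controllability. Hence each pair $(g_\iota,g_{\iota'})$ and each pair $(g_\iota,\dot g_\iota)$ has a density bounded by $\rho^{-O(1)}$. It lies in $[-2a,2a]^2$ with probability at most $a^2\rho^{-O(1)}$.

Take a union bound over all pairs and over a time grid of mesh $a\rho$. The total probability is at most $a\rho^{-O(1)}$, which is less than one for a suitable $a$. The Lipschitz bounds now give (15).

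*Step 3: crossings.* A *crossing interval* is a maximal interval on which some given label has $|g_\iota|\le a$. By (15), these intervals are disjoint. On each one that does not contain $T$, the function $g_\iota$ runs monotonically between $-a$ and $a$, which takes time at least $2a\rho$. So there are at most $T/(a\rho)$ of them.

Put $r=a^3\rho^2$. We modify the controls on the crossing intervals in chronological order, and mark modified quantities by a tilde. Consider an interval with label $\iota=(c,k,l)$, and let $\mathcal S=\{i:C_i=c\}$. The modification starts at the first time in the interval, if any, when $|\tilde g_\iota|\le r$. It lasts for time $4r/a$, or until the interval ends if that is sooner.

During this time set $\tilde u^i_k=u^i_l$ for $i\in\mathcal S$. If $cB_i\neq0$ for some $i\in\mathcal S$, then (C3) supplies $j\notin\mathcal S$ with $cB_j\ne0$, and we also change $u_k^j$ so that

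$$cB\tilde u_k=cBu_k.\tag{16}$$

Otherwise (16) holds automatically.

The changes have size $O(\Gamma)$ and total duration at most $4Ta\rho$. So all states change by $O(a\rho\Gamma)=o(a)$. By (16), $\dot g_\iota$ also changes by $o(a)$ on each of its crossing intervals. There $\tilde g_\iota$ is monotone with speed at least $a/2$, so the modification covers all times at which $|\tilde g_\iota|\le r$. Outside its crossing intervals, $|\tilde g_\iota|>a/2$.

A station with $p_i\ge2$ has two distinct rows, so (15) gives $|C_i(\tilde x_k-\tilde x_l)|>a/2$ for $k\ne l$. Thus, for every station and every $t\geq t_0$,

$$|C_i(\tilde x_k(t)-\tilde x_l(t))|\le r\quad\Longrightarrow\quad\tilde u^i_k(t)=\tilde u^i_l(t).\tag{17}$$

*Step 4: the strategy.* For $t\ge t_0$, set $\gamma^i(t,z)=\tilde u^i_k(t)$ if $|z-C_i\tilde x_k(t)|<r/2$ for some $k$, and set $\gamma^i(t,z)=0$ otherwise. By (17) this is well defined. Choose $\beta$ with $\rho^\beta=o(r)$.

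Let $x(\tau)$ be within $2\rho^\beta$ of $x_k(\tau)$, and let $\|w\|\le\rho^\beta$. Until an observation leaves its tube, $x-\tilde x_k$ solves a linear equation forced only by the noise, with matrix $A(t)$ before $t_0$ and $A$ afterwards. It remains $O(\rho^\beta)$. So no tube is left, and $u=\tilde u_k$ on $[t_0,T]$.

On that interval $x-x_k^\circ=O(\rho)$. Hence $u-\phi(t,x)$ is $O(\rho)$, except on a set of times of measure $O(\rho)$, where it is $O(\Gamma)$. The integral is $O(\rho\Gamma^2)\le\rho^{1/2}$. ∎

*Proof of Theorem 3.* Take $\beta$ from Lemma 5. Use the strategy of Lemma 4 on $[0,\tau]$ and that of Lemma 5 afterwards. The expected squared error on $[0,\tau]$ is $O(\eta^{1/2})$. On the event in assertion (3) of Lemma 4, the error on $[\tau,T]$ is at most $\eta^{1/2}$.

The complement of that event has probability $O(\eta)$. On every path,

$$\int_0^T|u_t|^2dt=O(\log^4(1/\varepsilon)),\qquad\sup_t|x(t)|=O(|x_0|+\|w\|+\log^2(1/\varepsilon)).$$

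By the Cauchy–Schwarz inequality, the complement contributes $O(\eta^{1/2}\log^4(1/\varepsilon))$. The theorem follows with $\alpha=\vartheta/3$. ∎

## IV. The Loss at Positive Noise

### A. A Lower Bound

A station without recall must carry what it needs in the fine structure of its present observation, and noise limits how fine that structure can be. Put

$$k_i=\max_{t\in[0,T]}\operatorname{rank}\big(L_i(t)|_{\ker C_i}\big).$$

If all $k_i$ vanish, the centralized law already has the form (2), and $\Delta\equiv0$.

**Theorem 4.** (Lower bound) Suppose Assumptions 1 hold, and fix a quadratic pay-off with $k_i\ge1$ for some $i$. There is $K>0$ such that, for all small $\varepsilon$:

**(1)** $\Delta(\varepsilon)\ge K\varepsilon^{4p_i/(2p_i+k_i)}$.

**(2)** Every strategy with $\gamma^i(t,\cdot)$ affine for all $t$ has $J(\gamma)-J^c\ge K$.

*Proof.* Write $p=p_i$ and $k=k_i$. Choose $0<t_1<t_2\le T$ such that the matrix $M(t)$ obtained by stacking $C_i$ and $L_i(t)$ has rank $p+k$ throughout $[t_1,t_2]$. For a given strategy put $\delta=\varepsilon^2+\mathbb E\int_0^T|e_t|^2dt$. We may assume $\delta\le1$. The constants below do not depend on the strategy.

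**(1)** Put $h=t_1\varepsilon^2/\delta\le t_1$. By averaging, there is $t\in[t_1,t_2]$ with

$$\mathbb E|e_t|^2=O(\delta),\qquad\mathbb E\int_{t-h}^t|e_{t'}|^2dt'=O(h\delta)=O(\varepsilon^2).\tag{18}$$

The pair $(z^i(t),u^i_t)$ is a function of $z^i(t)$. By (5) and (18), it estimates the Gaussian vector $M(t)\Psi(t)x_0$ with mean square error $O(\delta)$. The covariance of that vector has $p+k$ eigenvalues bounded away from zero. The Gaussian rate-distortion bound [23] gives, for the mutual information,

$$\mathsf I(x_0;z^i(t))\ge\frac{p+k}2\log\frac1\delta-O(1).\tag{19}$$

Next, put $\zeta=(x_0,x(t-h))$ and $\tilde W=W+\varepsilon^{-1}\int G^{-1}Be\,dt'$. Then

$$z^i(t)=C_i\Psi(t)\Psi(t-h)^{-1}x(t-h)+\varepsilon\int_{t-h}^tC_i\Psi(t)\Psi(t')^{-1}G\,d\tilde W(t').$$

If $\tilde W$ were a Brownian motion, the law of $z^i(t)$ given $\zeta$ would be a Gaussian $\mathcal N_\zeta$ with density $O((\varepsilon^2h)^{-p/2})$. By (6) and (18), the true conditional law $\mathbb P_\zeta$ satisfies $\mathbb E\,\mathsf D(\mathbb P_\zeta\|\mathcal N_\zeta)=O(1)$. Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^p$. Since $\mathbb E|z^i(t)|^2=O(1)$,

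$$\mathsf I(x_0;z^i(t))\le\mathbb E\,\mathsf D(\mathbb P_\zeta\|\mathcal N)=\mathbb E\,\mathsf D(\mathbb P_\zeta\|\mathcal N_\zeta)+\mathbb E\log\frac{d\mathcal N_\zeta}{d\mathcal N}(z^i(t))\le\frac p2\log\frac\delta{\varepsilon^4}+O(1).$$

Comparison with (19) shows that $\delta^{2p+k}$ is at least a constant times $\varepsilon^{4p}$. As $4p/(2p+k)<2$, the term $\varepsilon^2$ in $\delta$ is negligible, and (4) gives the claim.

**(2)** If $\delta$ is below a suitable constant, (5) shows that the covariance of $x(t)$ is uniformly positive definite. For every matrix $F$, the maps $FC_i-L_i(t)$ and $-L_i(t)$ agree on $\ker C_i$. So $\mathbb E|e_t|^2$ is bounded below on $[t_1,t_2]$. In either case $\delta$ is bounded below by a positive constant, and (4) applies. ∎

In particular, if (C1)–(C3) hold and some $k_i\ge1$, then for all small $\varepsilon$ a nonlinear strategy outperforms every affine one.

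### B. Sharpness

Consider two stations, each of which is asked to cancel the influence of the other:

$$dx^1=(x^2+u^1)dt+\varepsilon\,dW^1,\qquad dx^2=(x^1+u^2)dt+\varepsilon\,dW^2,\qquad z^i=x^i\in\mathbb R^p,$$

$$J=\mathbb E\int_0^T\big(|u^1+x^2|^2+|u^2+x^1|^2\big)dt.\tag{20}$$

Here $J^c=0$ and $k_i=p_i=p$. Conditions (C1)–(C3) hold when $p\ge2$.

**Theorem 5.** (A sharp exponent) For the team (20), with any $p\ge1$ and $x_0$ as in (A3), there are $K,K'>0$ such that, for small $\varepsilon$,

$$K\varepsilon^{4/3}\le\Delta(\varepsilon)\le K'\varepsilon^{4/3}\log^3(1/\varepsilon).$$

*Proof.* The lower bound is Theorem 4. For the upper bound, see the Appendix. ∎

**Remark 2.** This power of $\varepsilon$ is due to the lack of recall. With recall, a station can use $u^i=0$ until time $\varepsilon^2$, and $u^i_t=-t^{-1}\big(x^i(t)-x^i(0)-\int_0^tu^i\,dt'\big)$ afterwards. Then $\mathbb E|e_t|^2=O\big(\varepsilon^2/t+\mathbb E\int_0^t|e|^2dt'\big)$ for $t\ge\varepsilon^2$. Gronwall's inequality gives a loss $O(\varepsilon^2\log(1/\varepsilon))$.

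**Remark 3.** The case $p=1$ shows that the loss can vanish for a particular pay-off even though (C3) fails. Theorem 1 concerns all quadratic pay-offs together.

## V. Conclusions and Future Work

For linear systems satisfying Assumptions 1, we have determined exactly when a team with noiseless observations and no recall attains the centralized cost, for all quadratic pay-offs, in the small-noise limit. There are three obstructions: an invariant subspace, the inability to compress volume, and the order of a scalar observation. In their absence the loss is either identically zero or lies between two powers of $\varepsilon$.

The exponent $\alpha$ given by our construction is small, and we have matched the lower bound only for the family (20). The strategies depend on $\varepsilon$ and require an accurate model and clock. The exact exponent for general systems, the limiting loss when one of the conditions fails, and the corresponding criterion for nonlinear drifts remain open.

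## VI. Appendix

**Proof of Lemma 2.** We first show the following. For any nonzero row $\ell$, nonzero vector $v$ and time interval, there are bounded gains on that interval whose transition matrix $Y$ satisfies $\ell Yv\ne0$.

By (C1) and controllability, the graph contains a walk $i_1\to\dots\to i_m$, with $m\geq1$, such that $C_{i_1}e^{At}v\not\equiv0$ and $\ell e^{At}B_{i_m}\not\equiv0$. By analyticity, there are $s_0,\dots,s_m>0$, summing to the length of the interval, for which

$$C_{i_1}e^{As_0}v,\qquad C_{i_{r+1}}e^{As_r}B_{i_r}\ \ (1\le r<m),\qquad\ell e^{As_m}B_{i_m}$$

are all nonzero. We can then choose matrices $H_r=B_{i_r}F_rC_{i_r}$ successively so that

$$\ell e^{As_m}H_m\cdots e^{As_1}H_1e^{As_0}v\ne0.$$

This number is the mixed derivative at $a=0$ of $\ell e^{As_m}e^{a_mH_m}\cdots e^{As_1}e^{a_1H_1}e^{As_0}v$, so that function is nonzero for some $a$. Each $e^{a_rH_r}$ is a limit of transition matrices of large constant gains over short times. This proves the claim.

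The same holds with $Y^{-1}$ in place of $Y$. Indeed, reversing time replaces $A$ by $-A$, which preserves the hypotheses.

Now divide $[0,1]$ into $n(|\mathcal C|+2)$ intervals and choose the gains one interval at a time. Suppose that, for some $\chi$, the rows $\chi\Phi(t)$ at the endpoints reached so far have a common nonzero null vector. The claim lets us increase their rank at the next endpoint. Treat the vectors $\Phi(t)^{-1}b$ in the same way. At the end all these families have rank $n$. This is stable under small $L^1$ changes of the gains, so the gains can be taken to be polynomials.

Each function $f$ in the lemma is then analytic and not identically zero. By compactness in $(t,v)$, there are $D\ge1$ and $a_0>0$ with $\max_{0\le j\le D}|f^{(j)}(t)|\ge2a_0$ for all of them. So $[0,1]$ splits into boundedly many intervals, on each of which a single derivative satisfies $|f^{(j)}|\ge a_0$. If $j=0$, the set $\{|f|\le a\}$ is empty there for $a<a_0$. If $j\ge1$, it has measure $O((a/a_0)^{1/j})$ by the van der Corput sublevel estimate [24]. ∎

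**Proof of the upper bound in Theorem 5.** We use the same rule in every coordinate, so take $p=1$. Put

$$\Gamma=\log(1/\varepsilon),\qquad v=\varepsilon^{2/3},\qquad h_j=2^j\varepsilon^{4/3},\qquad t_0=50\Gamma h_0.$$

*The strategy.* We define a width $h(t)$ and a discrete set $\mathcal M(t)\subset\mathbb R$. Let $m^i$ be the point of $\mathcal M(t)$ nearest to $x^i$, and let $\xi^i=(x^i-m^i)/h(t)$. Station $i$ uses $u^i=-\xi^i$, clipped at $\pm100\Gamma$. A cell is the set of points with a given nearest point.

Until time $t_0$, take $h=h_0$ and $\mathcal M=100\Gamma h_0\mathbb Z$. Then run stages $j=0,1,\dots$ until time $T$. Stage $j$ starts with $h=h_j$ and with $\mathcal M$ a progression of step $100\Gamma h_j$, whose points we group in adjacent pairs. It has three parts.

1. The width falls at speed $v$ to $h_0$, while the points of each pair stay at $\pm50\Gamma h(t)$ from their midpoint.
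2. Each pair is merged into its midpoint.
3. The width rises at speed $v$ to $h_{j+1}$, with $\mathcal M$ fixed.

There are $O(\Gamma)$ stages, and $h=O(v)$ and $\int_0^Tdt/h=O(\Gamma^2/v)$.

*The initial interval.* With probability $1-O(\varepsilon^4)$, we have $|x|\le\Gamma/2$ on $[0,t_0]$. As a function of $x^i$, $\cosh\xi^i$ has only concave kinks. While $|x|\le\Gamma$, the Itô–Tanaka formula therefore gives

$$d\cosh\xi^i\le h_0^{-1}(e^{2\Gamma}-\cosh\xi^i)\,dt+d(\text{martingale}).$$

Since $|\xi^i(0)|\le50\Gamma$, the expectation of $\cosh\xi^i(t_0)$, on the event that $|x|$ has stayed below $\Gamma$, is at most $1+e^{2\Gamma}$. So $|x(t_0)|\le\Gamma/2$ and $|\xi^i(t_0)|\le6\Gamma$, before the first merger, with probability $1-O(\varepsilon^4)$.

If these bounds fail, put $\sigma=t_0$. Otherwise let $\sigma$ be the first later time at which some $x^i$ reaches the boundary of its cell, clipping begins, or $|x|=\Gamma$. Put $\sigma=T$ if there is no such time.

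*No exit.* On $[t_0,\sigma]$, $\xi^1$ jumps by $\pm50\Gamma$ at mergers. Between them,

$$d\xi^1=h^{-1}\big(x^2-\dot m^1-(1+\dot h)\xi^1\big)dt+\varepsilon h^{-1}dW^1,\tag{21}$$

and symmetrically for $\xi^2$. Apply variation of constants. The initial term is at most $6\Gamma$, and the term forced by $x^2-\dot m^1$ is at most $2\Gamma$.

The noise term is Gaussian, with variance $O(\varepsilon^2/h_0)=O(\varepsilon^{2/3})$ and increments of variance at most $\varepsilon^{-O(1)}|t-t'|$. By the Gaussian maximal inequality, its modulus stays below $1$ with probability $1-O(\varepsilon^4)$. During the rise that follows a jump, the jump is multiplied by at most $(h_0/h)^{1/v}$. At the end of the rise this factor is at most $2^{-1/v}$.

Hence $|\xi^i|\le9\Gamma$ while $h$ falls, and $|\xi^i|\le9\Gamma+50\Gamma h_0/h$ while it rises. In units of $h$, the distance from $m^i$ to the boundary of its cell is at least $50\Gamma$ in the first case, and at least $\max(50\Gamma,100\Gamma h_0/h)$ in the second. Also, $x^i$ moves by only $O(\Gamma v)$ after $t_0$. So $\sigma=T$ with probability $1-O(\varepsilon^4)$.

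*The cost.* Before $\sigma$ we have $e^1=x^2-\xi^1$ and $dx^2=e^2dt+\varepsilon\,dW^2$, where superscripts denote stations. By (21),

$$de^1=\big(e^2-h^{-1}(e^1+O(\Gamma v))\big)dt+\varepsilon\,dW^2-\varepsilon h^{-1}dW^1,$$

and symmetrically for $e^2$. Between mergers, Itô's formula gives

$$d(h|e|^2)\le\big(-|e|^2+O(\Gamma^2v^2+\varepsilon^2/h)\big)dt+d(\text{martingale}).$$

The value of $h|e|^2$ at $t_0$, and each of its jumps, is $O(\Gamma^2h_0)$. Therefore

$$\mathbb E\int_{t_0}^\sigma|e_t|^2dt=O\big(\Gamma^3h_0+\Gamma^2v^2+\Gamma^2\varepsilon^2/v\big)=O(\Gamma^3\varepsilon^{4/3}).$$

Since $|u^i|\le100\Gamma$, the interval $[0,t_0]$ contributes $O(\Gamma^3h_0)$. By the Cauchy–Schwarz inequality, the event $\{\sigma<T\}$ contributes $O(\Gamma^2\varepsilon^2)$. ∎
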